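# The Limits of Non-Oblivious Local Search for k-Median and Facility Location

Claude

*Autonomous unpublished manuscript*

**Abstract.** A non-oblivious local search accepts a move when it lowers a potential, which need not be the cost. For maximum coverage, a suitable potential gives the best approximation ratio possible in polynomial time. We show that this fails for metric $k$-median if the potential is *separable*, that is, a demand-weighted sum over the clients of a function of their distances to the open facilities. For every such function and every swap size $p=o(\sqrt k)$, the locality gap is at least $7/4-o(1)$, whereas the approximation threshold is $1+2/e<1.736$. The bound needs no complexity assumption. For nondecreasing homogeneous functions of the two, three or four smallest distances, it rises to $7/3$, $25/12$ and $2$. For metric uncapacitated facility location, whose threshold is $1.463\ldots$, every monotone separable potential has locality gap above $1.48$ under moves of constant size. We also give such a potential with locality gap at most $2$, for moves that close at most one facility and open at most two.

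**Key words.** non-oblivious local search, locality gap, $k$-median, facility location

## 1. Introduction

Swapping a few facilities at a time is among the simplest ways to solve a location problem. Arya et al. [2] measured such a heuristic by its *locality gap*, the worst ratio between the costs of a local and a global optimum. For $k$-median with swaps of size $p$, they showed that the gap is $3+2/p$. For uncapacitated facility location (UFL) they obtained $3$, and $1+\sqrt2$ after scaling the facility costs as in Charikar and Guha [4]. Their $k$-median guarantee stood for over a decade.

Other methods have since gone further. The ratio for $k$-median was brought below $3$ by Li and Svensson [14], to $2+\epsilon$ by Cohen-Addad et al. [5], and below $2$ by Buhai et al. [3]. A preprint of OpenAI [15] attains $1+2/e+\epsilon$, which matches the hardness bound of [11]. For UFL, Hajiaghayi, Mahdian, and Mirrokni [10] come arbitrarily close to the hardness bound $1.463\ldots$ of Guha and Khuller [8].

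Can local search reach these thresholds? Larger constant-size swaps do not take it below $3$ for $k$-median. One can, however, change the function being minimized. This is the *non-oblivious* local search of Alimonti [1] and Khanna et al. [13]. Filmus and Ward [7] found a potential, which rewards covering an element several times, whose local optima give the optimal ratio for maximum coverage. Since the hardness of both location problems comes from coverage, one may hope for the same outcome here.

Cohen-Addad, Gupta, Hu, Oh, and Saulpic [6] began this program for $k$-median. They charge each client for its two nearest facilities and obtain $2.836+\epsilon$, against solutions with a constant number fewer facilities. They report experiments suggesting $2.69$ with the three nearest facilities, and they prove a lower bound of $2$ for their two-parameter family of potentials. They leave open how far the approach can go. Their lower bound does not cover potentials that use more distances or combine them differently.

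**Our results.** We bound all separable potentials at once. The terms used below are defined in section 2.

1. For metric $k$-median, every separable potential has locality gap at least $7/4-\epsilon$ under $p$-swaps, once $k\ge C_\epsilon p^2$. The potential may use all $k$ distances and depend on $k$ and $p$. It need not be monotone, continuous, scale invariant or computable. For $p\le 2$ the bound is $2-o(1)$.
2. Consider nondecreasing homogeneous potentials that use the $q$ smallest distances, a class containing those of [6]. For every fixed $p$, their gap over all $k$ is at least $7/4+3/(4q)$. For $q=2,3,4$ it is at least $7/3$, $25/12$ and $2$. Such a potential therefore needs at least five distances to beat the factor $2$.
3. For metric UFL, every monotone separable potential has gap above $1.48$ under moves of constant size. One such potential has gap at most $2$ when a move closes at most one facility and opens at most two. The best earlier gap that we know of for moves of constant size is the $1+\sqrt2$ of [2].

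Thus these local searches reach neither threshold. We do not determine their best possible gaps, and we do not improve the best approximation ratios.

The paper is arranged as follows. Section 2 defines the potentials. Section 3 treats $k$-median, section 4 treats UFL, and section 5 lists open problems.

## 2. Notation and preliminaries

An instance consists of facilities $F$ and clients $C$ in a metric $c$. Client $j$ has a real demand $d_j>0$. A solution is a nonempty set $S\subseteq F$. The *profile* $c(j,S)$ is the multiset $\{c_{js}:s\in S\}$, and the service cost is
$$cost_s(S)=\sum_j d_j\min c(j,S).$$
In $k$-median, $|S|=k$ and $cost(S)=cost_s(S)$. In UFL, facility $i$ has an opening cost $f_i\ge0$, and $cost(S)=cost_f(S)+cost_s(S)$, where $cost_f(S)=\sum_{i\in S}f_i$.

A real function $\varphi$ on profiles defines the *separable potential*
$$\Phi(S)=\sum_j d_j\,\varphi(c(j,S)).$$
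For UFL we add $cost_f(S)$ to this sum. Scaling the facility costs amounts to scaling $\varphi$, so it is included.

A *$p$-move* closes at most $p$ facilities and opens at most $p$. In $k$-median the two numbers must agree, and we call the move a $p$-swap. A solution is *locally optimal* if no permitted move lowers $\Phi$. The locality gap is at most $\alpha$ if $cost(S)\le\alpha\, cost(O)$ for every instance, every locally optimal $S$ and every solution $O$.

We call $\varphi$ *monotone* if adding an entry to a profile never increases it. We call it *regular of order $q$* if it depends only on the $q$ smallest entries, is nondecreasing in each of them, and satisfies $\varphi(tX)=t\varphi(X)$ for $t>0$. Inside a profile, $r^m$ stands for $m$ entries equal to $r$. We write $x^+=\max(x,0)$.

## 3. The k-median problem

Fix $p\ge1$, a large $k$, and an arbitrary $\varphi$. Suppose that $p$-swap local search has gap at most $\alpha\le3$ on the instances with this value of $k$. We derive linear inequalities among the values of $\varphi$, and show that they are inconsistent when $\alpha$ is too small.

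### 3.1. Clients at open facilities

**Lemma 3.1.** *After adding a constant to $\varphi$, we have $\varphi=0$ on every profile with exactly one zero, and $\varphi>0$ on every profile with no zero.*

*Proof.* Take a star whose $k$ edges have positive lengths $x_1,\dots,x_k$. Put a facility at every vertex, and a client at every vertex except the last leaf. Exactly one solution $S^*$ has cost zero. A global minimizer of $\Phi$ is locally optimal, so $S^*$ must be the unique minimizer, whatever the demands.

Compare $S^*$ with the solution that omits leaf $k-1$, and let the demand at the center tend to infinity. This gives
$$\varphi(0,x_1,\dots,x_{k-2},x_{k-1})\le\varphi(0,x_1,\dots,x_{k-2},x_k).$$
The lengths are arbitrary, so equality holds. Changing one entry at a time shows that $\varphi$ is constant on profiles with exactly one zero. Subtract this constant. Comparing $S^*$ with the solution that omits the center now gives $\varphi(x_1,\dots,x_k)>0$. ∎

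### 3.2. Blocks and the price of a facility

We assemble instances from small pieces, each of which is locally optimal when facilities have unit price. This is the Lagrangian view of the cardinality constraint [12], applied to the potential.

Fix $D>0$. A *block* $B$ consists of clients and two sets of facilities $S$ and $O$, possibly empty or overlapping, in a metric of diameter at most $D$. Distinct facilities have distinct locations, and $|S\cup O|\le\sqrt{k/2}$. For $X\subseteq S\cup O$, we define $\Phi(X)$ and $cost(X)$ by padding each profile to length $k$ with entries $D$.

**Definition 3.2.** *A block is* stable *if*
$$\Phi(X)+|X|\ \ge\ \Phi(S)+|S|$$
*for every $X\subseteq S\cup O$ with $|X\setminus S|\le p$ and $|S\setminus X|\le p$.*

To *pin* a facility of $S\cap O$ is to put a client of very large demand at its location. By Lemma 3.1, this client contributes nothing to the potential while the facility is open, and as much as we like when it is closed. It changes neither $cost(S)$ nor $cost(O)$. Hence stability need only be checked for sets $X$ that contain all pinned facilities.

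Our first block is the *switch*. Let $Y$ be a profile with entries in $(0,D]$, at most $\sqrt{k/2}-1$ of them below $D$. For each entry below $D$, take an edge of that length with a pinned facility at its end. Join these edges into a star and truncate the metric at $D$. At the center put a facility and a client of demand $1/\varphi(Y)$.

Opening the central facility lowers $\Phi$ by exactly $1$. So the switch is stable in both orientations: the central facility may belong to $O$ alone or to $S$ alone.

**Lemma 3.3 (price).** *After multiplying $\varphi$ by a positive constant, every stable block satisfies*
$$cost(S)-\alpha\,cost(O)\ \le\ |O|-|S|. \tag{1}$$

*Proof.* Denote the left and right sides of (1) by $e(B)$ and $n(B)$.

Take stable blocks with at most $k$ facilities in all and with $\sum n(B)=0$. Add blocks that consist of one pinned facility until the sets $S$ have total size $k$. Put points of different blocks at distance $D$. The result is a metric instance, in which the profiles of any solution are the padded profiles of the blocks.

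A $p$-swap preserves the total number of open facilities. Summing the inequalities of Definition 3.2 therefore shows that the union of the sets $S$ is locally optimal. The union of the sets $O$ is a solution, so $\sum e(B)\le0$.

In particular, $e(B)\le0$ when $n(B)=0$. If $n(B)>0>n(B')$, take $-n(B')$ copies of $B$ and $n(B)$ copies of $B'$. They contain at most $k$ facilities, and we obtain
$$\frac{e(B)}{n(B)}\le\frac{e(B')}{n(B')}.$$

Let $\mu$ be the supremum of the left side. The two orientations of a switch show that $0<\mu<\infty$. Every stable block satisfies $e(B)\le\mu\, n(B)$. A block that is stable for $\mu\varphi$ becomes stable for $\varphi$ when its demands are multiplied by $\mu$. Hence $\mu\varphi$ satisfies (1). ∎

Neither normalization changes the local optima, and we adopt both.

**Lemma 3.4.** *If a switch is defined for the profile $Y$, then $\min Y\le\varphi(Y)\le\alpha\min Y$.*

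*Proof.* For the two orientations, (1) reads $\min Y/\varphi(Y)\le1$ and $-\alpha\min Y/\varphi(Y)\le-1$. ∎

### 3.3. The coverage block

Lemma 3.4 limits the reward that a client can give for backup facilities. The next block forces this reward to be large. It has the familiar product form of tight examples for swaps (compare [6, 7]). For $r=1$, its inequality is a form of the recurrence behind the potential of Filmus and Ward [7].

Let $r\in\{1,3\}$ and $R=r+2\le D$. Assume that either $R=D$ or $\varphi$ is regular of order $q$. For an integer $m\ge0$ put
$$\ell=m\big[\varphi(r^{m-1},R,\dots,R)-\varphi(r^m,R,\dots,R)\big],$$
$$g=\varphi(r^m,R,\dots,R)-\varphi(1,r^m,R,\dots,R).$$
If $m=0$, set $\ell=0$ and $\rho=R$. Otherwise set $\rho=r$.

**Lemma 3.5 (coverage).** *For every $\epsilon>0$ there is a constant $C$, depending only on $\epsilon$, $m$ and (in the regular case) $q$, such that $k\ge Cp^2$ implies*
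$$\ell-g^+\ \le\ \alpha+\epsilon-\rho. \tag{2}$$

*Proof.* Assume $\epsilon<1$ and let $\delta=\epsilon/4$. Hidden constants depend only on $\epsilon,m,q$. Let $W$ be a sufficiently large constant multiple of $p$.

Take disjoint sets $S$ and $O$ of sizes $K$ and $L=\lceil W(g^++\delta)\rceil$. We choose $K\ge\lfloor\delta W\rfloor$ below. There is a client $(T,o)$ for each $m$-subset $T$ of $S$ and each $o\in O$. These clients have equal demands, which sum to $W$. Client $(T,o)$ is at distance $r$ from each member of $T$, at distance $1$ from $o$, and at distance $R$ from the other facilities.

Any two distances of a client sum to at least $r+1$. Thus every indirect path from a client to a facility has length at least $r+2=R$. The shortest path metric, truncated at $D$, therefore preserves the stated distances.

The value of $\varphi$ at $(T,o)$ after a $p$-move depends only on which members of $T\cup\{o\}$ are open. This is immediate if $R=D$. In the regular case it holds because $K\ge q+m+p$. By Lemma 3.4 all these values lie in $(0,15]$, so $\ell$ and $g$ are $O(1)$.

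*Case 1: $\ell>2\delta$.* Let $K=\lfloor W(\ell-\delta)\rfloor$. Consider a move that closes $i\le p$ facilities and opens $i'\le p$, and pick a client $(T,o)$ uniformly at random. Up to errors of $O((i+i')p/W^2)$:

- with probability $mi/K$, one member of $T$ closes and $o$ stays closed;
- with probability $i'/L$, facility $o$ opens and no member of $T$ closes;
- with the remaining probability, nothing in $T\cup\{o\}$ changes.

The change in $\Phi(X)+|X|$ is therefore at least
$$i\Big(\frac{W\ell}{K}-1\Big)+i'\Big(1-\frac{Wg}{L}\Big)-O\Big(\frac{(i+i')p}{W}\Big).$$
The two brackets are at least $\delta/\ell$ and $\delta/(g^++\delta)$, and both of these are $\Omega(1)$. So the block is stable when $W/p$ is a large enough constant. It has $O(p)$ facilities, which is admissible for $k\ge Cp^2$.

Since $cost(S)=W\rho$ and $cost(O)=W$, inequality (1) gives
$$W(\rho-\alpha)\le L-K\le W(g^+-\ell+2\delta)+2 .$$
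This implies (2) for $W\ge1/\delta$.

*Case 2: $\ell\le2\delta$.* Let $K=\lfloor\delta W\rfloor$. After creating the clients, add the facilities of $S$ to $O$ and pin them. Opening $i'$ facilities lowers $\Phi$ by $i'Wg/L\le i'$, so the block is stable. Now (1) gives
$$W(\rho-\alpha)\le L\le W(g^++\delta)+1,$$
and (2) follows from $\ell\le2\delta$. ∎

### 3.4. The lower bound

**Theorem 3.6.** *For every $\epsilon>0$ there is a constant $C_\epsilon$ with the following property. If $k\ge C_\epsilon p^2$, then $p$-swap local search for metric $k$-median has locality gap at least $7/4-\epsilon$ for every separable potential.*

*Proof.* Take $D=3$. Put
$$u_m=\varphi(1^m,3,\dots,3),\qquad \Delta_m=u_m-u_{m+1},\qquad \beta=\alpha+\epsilon-1 .$$
Lemma 3.5 with $r=1$ and $m=0,1,2$ gives
$$\Delta_0^+\ge2-\beta,\qquad \Delta_1^+\ge\Delta_0-\beta,\qquad \Delta_2^+\ge2\Delta_1-\beta. \tag{3}$$
Lemma 3.4 gives $u_1\le\alpha$ and $u_3\ge1$, so
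$$\Delta_1+\Delta_2\le\beta. \tag{4}$$
If $\beta<3/4$, then (3) yields in turn $\Delta_0>5/4$, $\Delta_1>1/2$ and $\Delta_2>1/4$. This contradicts (4). Hence $\alpha\ge7/4-\epsilon$. ∎

The proof shows where the analogy with coverage breaks. The inequalities (3) require a substantial reward for a client's second and third nearby facilities. In a metric there can also be clients whose cost a single facility reduces to zero. They compete for the same $k$ facilities, and through (4) they cap the total reward.

For very small swaps the bound is larger.

**Theorem 3.7.** *For $p\le2$, every separable potential has locality gap at least $2-O(k^{-1/2})$.*

*Proof.* Take $D=3$ and a star with $n=\lfloor\sqrt{k/2}\rfloor-1$ edges of length $3/2$. Let $S$ be the leaves and $O$ the center. Put a client of demand $1/3$ at each leaf.

By Lemmas 3.1 and 3.4, closing $i$ leaves raises $\Phi$ by at least $i$ if the center stays closed. If the center opens, it raises $\Phi$ by at least $i/2$, which is at least $i-1$ for $i\le2$. The block is thus stable, and (1) gives $\alpha n/2\ge n-1$. ∎

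### 3.5. Potentials of bounded order

The potentials of [6] use only a few distances. We exploit this with coverage blocks at a second scale.

**Theorem 3.8.** *Fix $p$, and let $\varphi$ be regular of order $q$. The supremum over $k$ of its locality gap is at least $7/4+3/(4q)$. It is at least $7/3$ if $q=2$, at least $25/12$ if $q=3$, and at least $2$ if $q=4$.*

*Proof.* Take $D=5$, any $\epsilon>0$, and $k$ large. Homogeneity forces the constant in Lemma 3.1 to be zero, so $\varphi$ remains regular after normalization. Let $\kappa=\varphi(1,\dots,1)$. By Lemma 3.4, $\kappa\ge1$.

Define $u_m,\Delta_m,\beta$ as before. Now $\Delta_m\ge0$ and $u_0=3\kappa$. Inequalities (3) and (4) still hold, since Lemmas 3.4 and 3.5 apply to regular potentials with $D=5$.

Let $v_m=\varphi(3^m,5,\dots,5)$, so that $v_0=5\kappa$ and $v_q=3\kappa$. We have $u_1\le\varphi(1,3^m,5,\dots,5)\le v_m$. Hence Lemma 3.5 with $r=3$ gives
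$$m\,v_{m-1}-(m+1)v_m+u_1\le\beta-2\qquad(1\le m\le q).$$
The sum over $m$ telescopes to $v_0-(q+1)v_q+qu_1\le q(\beta-2)$, that is,
$$\Delta_0\ge2-\beta+2\kappa/q. \tag{5}$$

By (3), $\Delta_1+\Delta_2\ge3\Delta_0-4\beta$. Together with (4) and (5), this gives $8\beta\ge6+6/q$.

If $q=2$, then
$$2\kappa=\Delta_0+\Delta_1\ge2\Delta_0-\beta\ge4-3\beta+2\kappa,$$
so $\beta\ge4/3$.

If $q\in\{3,4\}$, then $u_3\ge\kappa$ gives
$$2\kappa\ge\Delta_0+\Delta_1+\Delta_2\ge4\Delta_0-4\beta\ge8-8\beta+8\kappa/q,$$
so $\beta\ge1+\kappa(1/q-1/4)\ge 3/4+1/q$.

Letting $\epsilon$ tend to zero proves all the claims. ∎

## 4. Uncapacitated facility location

For UFL we first show that a potential improves on scaling. We then show that no monotone separable potential reaches the threshold with moves of constant size.

### 4.1. A local search procedure

A move closes at most one facility and opens at most two. For $x\le y\le\infty$ define
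$$h(x,y)=h(y,x)=4x+\min(y,3x).$$
Let $\varphi=h(r_1,r_2)/6$, where $r_1,r_2$ are the two smallest entries of the profile, and $r_2=\infty$ if there is only one. This form of potential is due to [6]; only the coefficients differ. The function $h$ is nondecreasing in both arguments, so $\varphi$ is monotone. For arguments in either order,
$$h(x,y)\le7x\qquad\text{and}\qquad h(x,y)\le4x+y. \tag{6}$$

### 4.2. The analysis

Let $S$ be locally optimal and let $O$ be any solution. We use a two-neighbor version of the nearest-facility map of Gupta and Tangwongsan [9].

For $o\in O\setminus S$, let $\eta(o)$ consist of the two facilities of $S$ nearest to $o$, or of the only one if $|S|=1$. For $s\in S\setminus O$, let $B_s$ consist of the two members of $\{o:s\in\eta(o)\}$ nearest to $s$, or of all members if there are fewer. Consider the following list of moves.

1. For each $s\in S\setminus O$, close $s$ and open $B_s$.
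2. For each $o\in O\setminus S$, list the move that only opens $o$ as often as is needed for $o$ to be opened by exactly two moves in all.

Each move leaves a facility open, since $B_s\neq\emptyset$ when $S=\{s\}$. The changes in facility cost sum to
$$2\,cost_f(O\setminus S)-cost_f(S\setminus O)\le2\,cost_f(O)-cost_f(S). \tag{7}$$

**Lemma 4.1 (service cost).** *Let a client be at distance $r$ from $S$ and $a$ from $O$. The changes in its value of $h$, summed over the list, total at most $12a-6r$.*

*Proof.* Denote the total by $\sigma$. Let $s,s'$ be the client's two nearest facilities in $S$, at distances $r\le r'$, and let $o$ be its nearest facility in $O$. Put $y=\min(r',3r)\ge r$. The current value of $h$ is $H=4r+y$.

A move that closes neither $s$ nor $s'$ does not raise this value. The move that closes $s'$, if there is one, raises it by at most $7r-H=3r-y$, which is nonnegative.

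*Case 1: $o\in S$.* Then $r\le a$, and $o$ is never closed. The move that closes $s$, if there is one, raises the value by at most $7a-H$, which is also nonnegative. So
$$\sigma\le(7a-H)+(3r-y)\le7a-3r\le12a-6r.$$

*Case 2: $o\notin S$, and either $s\in O$ or $o\in B_s$.* Of the two moves that open $o$, at least one keeps $s$ open. No other move closes $s$. By (6),
$$\sigma\le(4a+r-H)+(7a-H)+(3r-y)\le11a-7r.$$

*Case 3: $o\notin S$, $s\notin O$ and $o\notin B_s$.* Let $R=r+a+\max(r,a)$. We claim that the move closing $s$ leaves two open facilities within distance $R$ of the client.

- If $s\notin\eta(o)$, both members of $\eta(o)$ are within $c_{so}\le r+a$ of $o$.
- If $s\in\eta(o)$, then $B_s$ has two members, both within $c_{so}\le r+a$ of $s$.

This proves the claim, so the value after that move is at most $4\min(r',R)+R$. Each of the two moves that open $o$ leaves a value of at most $h(a,r)$. Adding the changes gives
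$$\sigma\le2h(a,r)-9r+R+4\big(\min(r',R)-y\big).$$

If $a\le r$, then $R=2r+a\le3r$, and the last term is at most zero. By (6), $2h(a,r)\le7a+(4a+r)$. Hence $\sigma\le12a-6r$.

If $a>r$, then $R=r+2a$, and the last term is at most $4(R-3r)$. Using $h(a,r)\le4r+a$, we get $\sigma\le12a-8r$. ∎

By (7) and Lemma 4.1, the changes in $\Phi$ over the list sum to at most $2\,cost(O)-cost(S)$. None of them is negative. This proves the following.

**Theorem 4.2.** *For metric UFL, local search with the potential of section 4.1, closing at most one facility and opening at most two per move, has locality gap at most $2$.*

The list has at most $3|F|$ moves, and $\frac56cost\le\Phi\le\frac76cost$. The sufficient-decrease rule of [2, section 2] therefore gives a polynomial-time $(2+\epsilon)$-approximation.

### 4.3. A lower bound for all monotone potentials

Fix $p$ and a monotone $\varphi$ whose gap under $p$-moves is at most $\alpha$. Facilities of cost zero now take the place of pinned ones, since keeping such a facility open never raises $\Phi$.

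**Lemma 4.3.** *After adding a constant, $\varphi\ge0$, and $\varphi=0$ on every profile that contains a zero.*

*Proof.* Suppose that $X$ contains a zero and that $\varphi(X,x)<\varphi(X)$. Take one client of unit demand, free facilities at the distances in $X$, and a facility of cost $\varphi(X)-\varphi(X,x)$ at distance $x$. Opening everything minimizes $\Phi$ and has positive cost, while the optimum is zero. This is a contradiction.

So $\varphi$ is constant on profiles that contain a zero. Subtract this constant. Then $\varphi(Y)\ge\varphi(Y,0)=0$ for every $Y$. ∎

By monotonicity, the limits $u_m=\lim_{P\to\infty}\varphi(1^m,3^P)$ exist, and $\Delta_m=u_m-u_{m+1}\ge0$.

**Lemma 4.4.** *We have $u_3\ge1/\alpha$ and $u_0\le3\alpha/2$.*

*Proof.* Take one client of unit demand and free facilities that give it the profile $(1^3,3^P)$. Add a facility of cost $\varphi(1^3,3^P)$ at the client. The free facilities form a local optimum of cost $1$, so $1\le\alpha\varphi(1^3,3^P)$. Let $P\to\infty$.

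Next take a star with $n>p$ edges of length $3/2$. Each leaf has a client of unit demand and a facility of cost $u_0$. The center has a facility of cost $pu_0$.

The set of leaves is locally optimal. If the center stays closed, the client of each closed leaf has potential at least $u_0$. If the center opens, its cost is at least the saving from the closed leaves. Hence $nu_0\le\alpha(pu_0+3n/2)$. Let $n\to\infty$. ∎

**Lemma 4.5.** *We have $3\le\alpha(1+\Delta_0)$, and $1+m\Delta_{m-1}\le\alpha(1+\Delta_m)$ for $m\ge1$.*

*Proof.* Let $\ell=m\Delta_{m-1}$ and $\rho=1$ if $m\ge1$. Let $\ell=0$ and $\rho=3$ if $m=0$. Fix $\epsilon>0$.

Use the clients and distances of Lemma 3.5 with $r=1$, $D=3$, $K=L=n$ and total demand $1$. Give each facility of $S$ the cost $(\ell-\epsilon)^+/n$, and each facility of $O$ the cost $(\Delta_m+\epsilon)/n$. Add to $S$ another $P$ free facilities, at distance $3$ from every other point.

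It suffices to consider moves that close no free facility. Suppose such a move closes $i$ facilities and opens $i'$, with $i+i'\ge1$. By the count in Lemma 3.5, its change in $\Phi$ tends, as $P\to\infty$, to
$$\epsilon(i+i')/n+O(1/n^2),$$
where the hidden constant does not depend on $n$. Choose $n$ so that all these limits are positive. There are finitely many such moves, so $S$ is locally optimal for large $P$.

Comparing $S$ with $O$ gives $\rho+\ell-\epsilon\le\alpha(1+\Delta_m+\epsilon)$. Let $\epsilon\to0$. ∎

**Theorem 4.6.** *For metric UFL and every fixed $p$, every monotone separable potential has locality gap greater than $1.48$ under $p$-moves.*

*Proof.* Otherwise we may take $\alpha=1.48$. Lemma 4.5 gives in turn $\Delta_0>1.027$, $\Delta_1>0.369$ and $\Delta_2>0.174$. Thus $u_0-u_3>1.57$. But Lemma 4.4 gives $u_0-u_3\le2.22-1/1.48<1.55$. ∎

## 5. Conclusions and open problems

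With moves of constant size, separable potentials cannot attain the approximation threshold of $k$-median, and monotone ones cannot attain that of UFL. In both problems, coverage instances require a larger reward for backup facilities than other instances allow.

The best possible gaps remain unknown. For $k$-median we do not know whether any separable potential goes below $2$. By Theorems 3.7 and 3.8, this would need swaps of size at least three and, for a regular potential, at least five distances. For UFL the best gap of a monotone separable potential lies between $1.48$ and $2$.

Our lower bounds do not cover potentials that use distances between open facilities or are nonlinear in the demands. Nor do they cover searches whose state is more than a set of facilities. It would be interesting to know whether a natural local search of one of these kinds is optimal.
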